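# CRFL Revisited: A Short Proof of Certified Robustness against Backdoor Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifiably Robust Federated Learning (CRFL) clips and perturbs the global model during training and smooths its parameters at test time. Xie, Chen, Chen and Li (2021) showed that a backdoor below an explicit size cannot change the smoothed prediction. Their proof depends on a strong data processing inequality for KL divergence and on convex duality over probability measures. We give a self-contained proof that needs neither. Once the labels are merged into three groups, the vote splits into a part that ignores the attack and a remainder of small mass. One application of Jensen's inequality then gives the certificate. The hypotheses are unchanged, and the certified radius grows by a factor of $\sqrt2$.

## 1. Introduction

In federated learning (FL), a server builds a model from updates computed on data that it never sees. A malicious client can therefore plant a backdoor by poisoning its data and scaling up its update (Bagdasaryan et al., 2020). The main theorem of Xie et al. (2021) certifies individual predictions against this attack. Its distinctive feature is a product $\Pi$ of contraction factors, one for each clean round after the attack.

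The original proof bounds the KL divergence created by the attack and propagates it through the later rounds. This requires the theorem that KL divergence contracts at least as fast as total variation in the worst case. A dual optimization problem then converts the final divergence into a statement about labels.

We work backward from the label instead. Fix the predicted class and one rival, and merge all other classes. As a function of the model broadcast just after the attack, each of the three vote probabilities varies by at most $\Pi$. Since they sum to one, all but $2\Pi$ of their mass is independent of that model. The attack acts only on the remaining mass, and Jensen's inequality bounds its effect there.

**Technical Contributions.**

- We prove the CRFL theorem from a stability estimate for gradient steps, two elementary Gaussian computations and Jensen's inequality.
- We obtain a $\sqrt2$ times larger radius with no additional argument.
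- We show by example that the votes must be averaged over the training randomness, as they are in the original proof.

## 2. Related work

**Contraction of Noisy Training.** The closest work is Xie et al. (2021), and we know of no later proof of their theorem. We keep their separation of the attack round from the later rounds, and their use of the total variation distance between Gaussians centered in a ball. Contraction coefficients were applied to noisy SGD by Asoodeh et al. (2020). The comparison $\eta_{KL}\le\eta_{TV}$ that we avoid is due to Cohen et al. (1993; 1998).

Our individual tools are classical. Lemma 1 is the stability argument of Hardt et al. (2016), and Lemma 2 is the oscillation argument of Dobrushin (1956). Splitting off the input-independent part of a kernel is Doeblin's minorization, whose use for divergences appears in Raginsky (2016) and is surveyed by Makur and Singh (2023). Our contribution is to apply this splitting to the three-valued vote, where it costs only a factor of two.

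**Certificates from Smoothing.** The threshold $-\log(1-(\sqrt{p_A}-\sqrt{p_B})^2)$ comes from Li et al. (2019) and Dvijotham et al. (2020). The latter also reduce to three outcomes, as do Xie et al. Our Jensen step adapts the usual proof of the Donsker–Varadhan inequality, with weights that correspond to the dual optimizer found by Xie et al. Recent frameworks certify against poisoning through privacy profiles (Saxena et al., 2026) or $f$-divergence programs (Rose and Oprea, 2026). Both rely on duality and treat other training mechanisms.

## 3. Preliminaries

### 3.1 Federated Averaging

There are $N$ clients, with weights $p_i\ge0$ that sum to one. In round $t$, client $i$ receives a model $w\in\mathbb R^d$ and takes $\tau_i$ steps of the form

$$v\mapsto v-\frac{\eta_i}{n_{B_i}}\sum_{z\in\xi}\nabla\ell(v;z).$$

Each step uses a mini-batch $\xi$ of $n_{B_i}$ local samples. If client $i$ ends at $w^i$, the server forms

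$$\Psi_t(w)=w+\sum_{i=1}^Np_i(w^i-w).$$

All norms are Euclidean.

### 3.2 Threat Model

Clients $1,\dots,R$ attack in a single round $t_{\rm adv}\le T$. In that round, attacker $i$ replaces $z$ by $z+\delta_i$ for $q_{B_i}$ samples of each batch. It also multiplies its update $w^i-w$ by $\gamma_i\ge0$.

We write $D'$ for the poisoned data and $D$ for the clean data. As in Xie et al. (2021, Appendix B.3), the clean reference run uses the same scale factors and omits the shifts $\delta_i$. Primes mark quantities of the poisoned run.

## 4. Methodology

### 4.1 Training: Clipping and Noise

Fix $\rho_t,\sigma_t>0$, and let $\mathrm{Clip}_\rho(w)=w/\max(1,\|w\|/\rho)$. From a given $W_0$, define

$$W_t=\mathrm{Clip}_{\rho_t}\big(\Psi_t(W_{t-1})\big)+\sigma_tZ_t,\qquad t=1,\dots,T,\tag{1}$$

with round $t_{\rm adv}$ modified as in Section 3.2. The vectors $Z_t\sim\mathcal N(0,I)$ and the batch selections of the different rounds are independent. The trained model is $\mathcal M(D)=\mathrm{Clip}_{\rho_T}(\Psi_T(W_{T-1}))$. The last term $\sigma_TZ_T$ is the smoothing noise added at test time.

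### 4.2 Testing: Smoothed Votes

Let $h(w;x)$ be any measurable classifier with a finite label set, and fix a test point $x$. The votes and the smoothed prediction are

$$H_s^c(\mathcal M(D);x)=\mathbb P[h(W_T;x)=c],\qquad h_s(\mathcal M(D);x)=\arg\max_cH_s^c(\mathcal M(D);x).\tag{2}$$

For $D'$, replace $W_T$ by $W'_T$.

The probability in (2) covers both training and smoothing. This is the meaning used in the original proof, which identifies the smoothing measure of $\mathcal M(D)$ with the law $\mu_T$ of $W_T$ (Xie et al., 2021, Appendices B.2 and B.4). Appendix C below shows that the theorem would be false for votes conditioned on one trained model.

## 5. Certified Robustness

### 5.1 Pointwise Certificate

**Goal of Certification.** Given bounds on the poisoned votes, we want to conclude that the clean run has the same winner. The assumptions are those of Xie et al.

**Assumption 1 (Convexity and Smoothness).** Each $\ell(\cdot;z)$ is convex and $\beta$-smooth. Its gradient is thus co-coercive: $g=\nabla\ell(v;z)-\nabla\ell(v';z)$ satisfies $\|g\|^2\le\beta\langle v-v',g\rangle$.

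**Assumption 2 (Lipschitz Gradient in the Data).** For all $w,z,z'$, we have $\|\nabla\ell(w;z)-\nabla\ell(w;z')\|\le L_{\mathcal Z}\|z-z'\|$.

**Assumption 3.** Training and testing are as in Section 4.

**Main Results.** Let $\Phi$ be the standard normal distribution function.

**Theorem 1 (General Robustness Condition; Xie et al., 2021).** *Let Assumptions 1–3 hold, with $\eta_i\le1/\beta$. Let the label $c_A$ and the numbers $\underline{p_A},\overline{p_B}\in[0,1]$ satisfy*

$$H_s^{c_A}(\mathcal M(D');x)\ge\underline{p_A}\ge\overline{p_B}\ge\max_{c\ne c_A}H_s^c(\mathcal M(D');x).\tag{3}$$

*If*

$$R\sum_{i=1}^R\Big(p_i\gamma_i\tau_i\eta_i\frac{q_{B_i}}{n_{B_i}}\|\delta_i\|\Big)^2\le\frac{-\log\Big(1-\big(\sqrt{\underline{p_A}}-\sqrt{\overline{p_B}}\big)^2\Big)\,\sigma_{t_{\rm adv}}^2}{2L_{\mathcal Z}^2\prod_{t=t_{\rm adv}+1}^T\big(2\Phi(\rho_t/\sigma_t)-1\big)},\tag{4}$$

*then $h_s(\mathcal M(D');x)=h_s(\mathcal M(D);x)=c_A$.*

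When $\underline{p_A}=\overline{p_B}$, hypothesis (3) itself permits a tie, which must be read as resolved in favor of $c_A$. In every other case we show that $c_A$ is the unique winner.

From now on, write $\sigma=\sigma_{t_{\rm adv}}$ and

$$\Delta=L_{\mathcal Z}\sum_{i=1}^Rp_i\gamma_i\tau_i\eta_i\frac{q_{B_i}}{n_{B_i}}\|\delta_i\|,\qquad \Pi=\prod_{t=t_{\rm adv}+1}^T\big(2\Phi(\rho_t/\sigma_t)-1\big),$$

$$\epsilon=-\log\Big(1-\big(\sqrt{\underline{p_A}}-\sqrt{\overline{p_B}}\big)^2\Big)\in[0,\infty].$$

Assumptions 1–3 and the bound $\eta_i\le1/\beta$ remain in force throughout.

### 5.2 Model Closeness

Run the two processes with the same noise and the same batch indices. Let $m$ and $m'$ be their clipped aggregates in round $t_{\rm adv}$, before noise is added.

**Lemma 1 (Attack Round).** *For every outcome, $\|m-m'\|\le\Delta$.*

For a set $S$ of labels, let $u^S(w)$ be the probability that $h(W_T;x)\in S$ when (1) is continued from $W_{t_{\rm adv}}=w$. The later rounds are clean, so this function is the same for both runs. Write $\operatorname{osc}f=\sup f-\inf f$.

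**Lemma 2 (Later Rounds).** *For every $S$, $\operatorname{osc}u^S\le\Pi$.*

Both lemmas are proved in Appendix A.

### 5.3 Parameter Smoothing

Appendix B combines the two lemmas with Jensen's inequality to give the following sharper certificate.

**Theorem 2.** *If (3) holds and $\Pi\Delta^2/\sigma^2<\epsilon$, then $c_A$ is the unique most likely label in both runs.*

**Proof of Theorem 1.** By Cauchy–Schwarz, (4) implies $2\Pi\Delta^2/\sigma^2\le\epsilon$. If $\underline{p_A}>\overline{p_B}$, then $\epsilon>0$, so Theorem 2 applies. Otherwise $\epsilon=0$, and hence $\Delta=0$ because $\Pi>0$. Lemma 1 then makes the two runs identical, and $c_A$ maximizes their common votes by (3). ∎

The unused factor of two enlarges the radius.

**Corollary 1 (Feature Level).** *Suppose that (3) holds and every $\|\delta_i\|$ equals $\|\delta\|$. Then both runs predict $c_A$ whenever*

$$\|\delta\|<\sqrt{\frac{\epsilon\,\sigma^2}{R\,L_{\mathcal Z}^2\,\Pi\sum_{i=1}^R(p_i\gamma_i\tau_i\eta_iq_{B_i}/n_{B_i})^2}}.$$

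Indeed, Cauchy–Schwarz turns this bound into the hypothesis of Theorem 2. The right side is $\sqrt2$ times the radius $\mathsf{RAD}$ of Xie et al.

**Comparison with the Divergence Proof.** The original argument passes through eleven lemmas, two propositions and three auxiliary theorems. It imports Dobrushin's two-point formula, the inequality $\eta_{KL}\le\eta_{TV}$ and strong duality. One could shorten it by substituting Lemma 1 and quoting the known KL threshold. That route would double the radius, but it would still rest on $\eta_{KL}\le\eta_{TV}$ and on a separate threshold theorem. Appendices A and B use none of these results. They never bound the divergence between the final parameter distributions, because the certificate does not need it.

Merging the labels first is what makes this possible. In parameter space, the common part of the Gaussians $\mathcal N(y,\sigma_t^2I)$ with $\|y\|\le\rho_t$ has mass at most $\mathbb E\,e^{-\rho_t\|Z_t\|/\sigma_t}$, which vanishes as $d\to\infty$. For the three-valued vote, the common part has mass at least $1-2\Pi$, whatever the dimension and the number of classes.

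## 6. Conclusion

The CRFL certificate follows from two facts. The attack moves one Gaussian mean by at most $\Delta$, and at most $2\Pi$ of a three-valued vote can respond to that move. Jensen's inequality turns them into the full robustness condition, with a factor of two to spare.

## References

- S. Asoodeh, M. Diaz and F. P. Calmon. Privacy amplification of iterative algorithms via contraction coefficients. arXiv:2001.06546, 2020.
- E. Bagdasaryan, A. Veit, Y. Hua, D. Estrin and V. Shmatikov. How to backdoor federated learning. AISTATS, 2020.
- J. E. Cohen, Y. Iwasa, G. Rautu, M. B. Ruskai, E. Seneta and G. Zbăganu. Relative entropy under mappings by stochastic matrices. *Linear Algebra Appl.* 179, 1993.
- J. E. Cohen, J. H. B. Kemperman and G. Zbăganu. *Comparisons of Stochastic Matrices*. Birkhäuser, 1998.
- R. L. Dobrushin. Central limit theorem for nonstationary Markov chains, I. *Theory Probab. Appl.* 1, 1956.
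- K. Dvijotham et al. A framework for robustness certification of smoothed classifiers using $f$-divergences. ICLR, 2020.
- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
- B. Li, C. Chen, W. Wang and L. Carin. Certified adversarial robustness with additive noise. NeurIPS, 2019.
- A. Makur and J. Singh. Doeblin coefficients and related measures. arXiv:2309.08475, 2023.
- M. Raginsky. Strong data processing inequalities and $\Phi$-Sobolev inequalities for discrete channels. *IEEE Trans. Inf. Theory* 62, 2016.
- E. Rose and A. Oprea. A certified robustness framework for backdoor poisoning attacks using $f$-divergences. arXiv:2610.34934, 2026.
- A. Saxena, J. Schuchardt, Y. Scholten and S. Günnemann. Provable robustness against backdoor attacks via the primal-dual perspective on differential privacy. arXiv:2605.21780, 2026.
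- C. Xie, M. Chen, P.-Y. Chen and B. Li. CRFL: Certifiably robust federated learning against backdoor attacks. ICML, 2021. arXiv:2106.08283.

# Appendix

Appendix A proves Lemmas 1 and 2, and Appendix B proves Theorem 2. Appendix C explains definition (2) and is not used in the proofs.

## A. Proofs of Model Closeness

### A.1 Proof of Lemma 1

With $g$ as in Assumption 1,

$$\|v-v'-\eta_ig\|^2\le\|v-v'\|^2-\eta_i(2/\beta-\eta_i)\|g\|^2\le\|v-v'\|^2.$$

So $v\mapsto v-\eta_i\nabla\ell(v;z)$ is 1-Lipschitz. A clean mini-batch step is an average of such maps, so it is also 1-Lipschitz.

By Assumption 2, poisoning the batch changes the output of a step by at most

$$b_i=\eta_i\frac{q_{B_i}}{n_{B_i}}L_{\mathcal Z}\|\delta_i\|.$$

The two local models of attacker $i$ start equal, and their distance grows by at most $b_i$ per step. The other clients send identical updates in both runs. Hence the aggregates differ by at most $\sum_{i\le R}p_i\gamma_i\tau_ib_i=\Delta$. Clipping is the projection onto a ball and does not increase this distance. ∎

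### A.2 Proof of Lemma 2

Let $f_t(w)$ be the probability that $h(W_T;x)\in S$ when (1) is continued from $W_t=w$. Then $\operatorname{osc}f_T\le1$ and $f_{t_{\rm adv}}=u^S$.

Fix $t>t_{\rm adv}$, and let $\varphi_y$ be the density of $\mathcal N(y,\sigma_t^2I)$. By (1), every value of $f_{t-1}$ is an average of integrals $\int f_t\varphi_y$ with $\|y\|\le\rho_t$. For two such centers,

$$\int f_t\,(\varphi_y-\varphi_{y'})=\int(f_t-\inf f_t)(\varphi_y-\varphi_{y'})\le\operatorname{osc}f_t\int(\varphi_y-\varphi_{y'})_+ .$$

The last integrand is positive exactly on the half-space of points closer to $y$ than to $y'$. Its integral is therefore $\Phi(r)-\Phi(-r)$, where $r=\|y-y'\|/(2\sigma_t)\le\rho_t/\sigma_t$. Thus

$$\operatorname{osc}f_{t-1}\le\big(2\Phi(\rho_t/\sigma_t)-1\big)\operatorname{osc}f_t.$$

Applying this for $t=T,\dots,t_{\rm adv}+1$ proves the lemma. ∎

## B. Proof of Parameter Smoothing

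We prove Theorem 2. Since $\epsilon>0$, we have $\underline{p_A}>\overline{p_B}$, so $c_A$ is the unique winner in the poisoned run. Suppose for contradiction that some $c\ne c_A$ is at least as likely as $c_A$ in the clean run.

**Three Outcomes.** Let $u_1,u_2,u_3$ be the functions $u^S$ for $\{c_A\}$, for $\{c\}$ and for the possibly empty set of remaining labels. Put $a_j=\inf u_j$. Because $u_1+u_2+u_3=1$, the number

$$\theta=\sum_{j=1}^3\big(u_j(w)-a_j\big)$$

does not depend on $w$. The first two terms are at most $\Pi$ by Lemma 2, and the third has infimum zero. Hence

$$0\le\theta\le2\Pi.\tag{5}$$

**Change of Mean.** Write $Z=Z_{t_{\rm adv}}$, which is independent of $(m,m')$, and put $W=m+\sigma Z$. The clean and poisoned probabilities of the three outcomes are

$$P_j=\mathbb E\,u_j(W),\qquad P'_j=\mathbb E\,u_j(m'+\sigma Z).$$

By our supposition, $P_2\ge P_1$. The ratio of the density of $\mathcal N(m',\sigma^2I)$ to that of $\mathcal N(m,\sigma^2I)$, evaluated at $W$, is

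$$\Lambda=\exp\Big(\frac{\langle Z,m'-m\rangle}{\sigma}-\frac{\|m'-m\|^2}{2\sigma^2}\Big).$$

Conditioning on $(m,m')$ and using Lemma 1 gives

$$\mathbb E\Lambda=1,\qquad\mathbb E[\Lambda u_j(W)]=P'_j,\qquad\mathbb E\log\Lambda\ge-\frac{\Delta^2}{2\sigma^2}.\tag{6}$$

**Jensen's Inequality.** Fix $s\ge1$ and let $(\lambda_1,\lambda_2,\lambda_3)=(1/s,s,1)$. Given $(m,m',Z)$, draw a positive random variable $X$ from six alternatives:

$$X=\begin{cases}\lambda_j&\text{with probability }a_j,\\ \lambda_j\Lambda&\text{with probability }u_j(W)-a_j,\end{cases}\qquad j=1,2,3.$$

The alternatives containing $\Lambda$ have total conditional probability $\theta$, a constant. So (5) and (6) give

$$\mathbb E\log X=(P_2-P_1)\log s+\theta\,\mathbb E\log\Lambda\ge-\frac{\Pi\Delta^2}{\sigma^2}.$$

On the other hand, (6) and (3) give

$$\mathbb EX=\sum_j\lambda_j\big(a_j+(P'_j-a_j)\big)=\sum_j\lambda_jP'_j\le1-(1-1/s)\,\underline{p_A}+(s-1)\,\overline{p_B}.$$

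Since $\mathbb E\log X\le\log\mathbb EX$, we obtain

$$-\frac{\Pi\Delta^2}{\sigma^2}\le\log\Big(1-\underline{p_A}-\overline{p_B}+\underline{p_A}/s+s\,\overline{p_B}\Big).$$

Take $s=\sqrt{\underline{p_A}/\overline{p_B}}$, or let $s\to\infty$ if $\overline{p_B}=0$. The right side becomes $-\epsilon$. Thus $\Pi\Delta^2/\sigma^2\ge\epsilon$, which contradicts the hypothesis. ∎

## C. The Role of Training Randomness

Theorem 1 fails if one fixes the trained models and averages over $Z_T$ alone. Consider one client with the single sample $z=0$, in dimension one. Use the loss $\ell(w;z)=-wz$, and let $h$ return label 1 if $w>0$ and label 2 otherwise. Set

$$W_0=0,\qquad t_{\rm adv}=1,\qquad T=2,\qquad\sigma_1=2,\qquad\sigma_2=0.1.$$

Set all other parameters, including $\delta_1,\rho_1,\rho_2,\beta$ and $L_{\mathcal Z}$, to 1. The assumptions hold, and

$$\mathcal M(D)=\mathrm{Clip}_1(2Z_1),\qquad\mathcal M(D')=\mathrm{Clip}_1(1+2Z'_1),$$

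where the standard normal variables $Z_1$ and $Z_1'$ may be coupled in any way.

With probability $\Phi(0.35)>0.63$, we have $\mathcal M(D')>0.3$. The conditional vote for label 1 then exceeds $\Phi(3)>0.99$. Taking $\underline{p_A}=0.99$ and $\overline{p_B}=0.01$ gives $\epsilon>1$, so the right side of (4) exceeds 2, while the left side is 1.

With probability $1/2$, however, $\mathcal M(D)<0$ and the clean conditional prediction is label 2. The two events occur together with probability greater than $0.13$ under every coupling. The averaging in (2) is therefore necessary.
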